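# Relative Degree and Provable Security of Observer-based Synchronization

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies when a square-wave message that modulates a parameter of a master system can be recovered by an observer and still be hidden from an eavesdropper. All nonlinearities of the master depend on the transmitted scalar only. Its dimension, coefficients and smoothness constants are polynomial in the key length $n$. The eavesdropper chooses the messages in advance and receives polynomially many samples with inverse-polynomial noise. Under the learning with errors (LWE) assumption, secure masters of uniform relative degree $r(n)\le n$ with an error-free adaptive receiver exist if and only if $r(n)\to\infty$. For a fixed large $r$, the best attainable security level is $n^{\Theta(r)}$. The necessity part is unconditional. It is also shown that a Lur'e master of any relative degree is broken in polynomial time if an exponentially stable observer decodes it with polynomial margins.

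## I. Introduction

A message can be sent by switching a parameter of a chaotic oscillator and recovered by a synchronized copy of that oscillator [1], [2]. The equations of the transmitter (the *master*) serve as the key. The adaptive receivers of [3] need a passifiable master, and hence relative degree one. Nikiforov, Fradkov and Andrievsky [4] removed this restriction. Their motive, following [5], was that a higher relative degree might make transmission more secure. They did not prove that it does.

Many particular schemes of this kind have been broken [6], [7], [8]. The survey [8] points to a general obstacle: a receiver that tolerates noise tends to tolerate errors in the key as well. Known-plaintext attacks on polynomial systems are given in [9]. Control-theoretic designs with a security proof do exist, but they are digital ciphers [10].

Differential equations can simulate digital computation [11], and therefore digital ciphers. Such simulations, however, apply nonlinear functions to hidden states. In the class of [4], every nonlinearity acts on the transmitted scalar, which the eavesdropper also sees, and the observer is a linear system once that scalar is given. We know of no earlier security proof for a master of this class.

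In this paper the expectation of [4] is made precise and decided, for masters of polynomial size and square-wave messages.

1. A master of uniform relative degree $r$ can be read without the key from samples of accuracy $n^{-O(r)}$ (Theorem 1).
2. A high relative degree does not protect a Lur'e master, that is, one with a constant matrix $A$. If an exponentially stable observer decodes it with polynomial margins, then an eavesdropper learns to decode it in polynomial time (Theorem 2).
3. With an output-dependent matrix $A(y)$, the first bound is attained up to the constant in the exponent. We design smooth deterministic masters that the augmented error algorithm of [4] decodes without error under noise of amplitude $n^{-8}$ (Theorem 3). Under the LWE assumption, they resist polynomial-time eavesdroppers who have $n^{\Omega(r)}$ samples of accuracy $n^{-\Omega(r)}$ (Theorem 4).

The third statement is the main result. It relies on several known ideas. Masking a bit by a noisy inner product is Regev's [12], and the connection between lattice problems and periodic functions of a secret linear form is used in [13]. Iterating a map by alternating relaxations goes back to Branicky [11], and the quadratic map as a source of randomness to Ulam and von Neumann [14]. The second statement uses the kernel perceptron [15], [16].

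Section II states the problem and Section III gives the two attacks. The master is designed in Section IV, and its security is proved in Section V. Section VI considers the Lorenz system.

## II. Problem Statement

Consider the master system of [4] with a scalar parameter:

$$\dot x=A(y)x+\varphi_0(y)+b\varphi(y)\theta,\qquad y=c^{T}x,\qquad y_r=y+\xi. \tag{1}$$

Here $x\in\mathbb R^N$, $y$ is the transmitted signal and $\xi$ is the channel noise. A message $m_0,m_1,\ldots\in\{\pm1\}$ is sent as the square wave

$$\theta(t)=m_j,\qquad jP\le t<(j+1)P. \tag{2}$$

The right-hand side of (1) may depend on a secret key, and $x(0)$ may be random. The symbol timing is public. Put $f_0=A(y)x+\varphi_0(y)$ and $f_1=b\varphi(y)$. Throughout, $C$ denotes absolute constants, which may change from line to line.

*Definition 1:* The master has *relative degree $r$* and *size $M\ge2$* if the following hold for all keys, messages and admissible initial states.

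- The Lie derivatives satisfy $L_{f_1}L_{f_0}^{\,l}y\equiv0$ for $l<r-1$, and $|L_{f_1}L_{f_0}^{\,r-1}y|\ge M^{-r}$ along the trajectories.
- $r\le N\le M$ and $1/M\le P\le M$. The entries of $b$, $c$ and $x(t)$ are bounded by $M$.
- Some closed interval $\mathcal Y\subset[-M,M]$ contains all points within distance 1 of the values of $y$. On $\mathcal Y$, the derivatives of order $l$ of the entries of $A,\varphi_0,\varphi$ are bounded by $M^{l+1}$ for $0\le l\le2r$.

The legitimate receiver knows the key and runs the observer for both values of the parameter:

$$\dot{\hat x}^{\pm}=A(y_r)\hat x^{\pm}+\varphi_0(y_r)\pm b\varphi(y_r)+k\,e^{\pm},\qquad e^{\pm}=y_r-c^{T}\hat x^{\pm}. \tag{3}$$

Both copies start from the same nonrandom state.

*Definition 2:* The receiver (3) is *reliable* if, for every key, message and admissible initial state, and every measurable noise with $|\xi|\le1/M$,

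$$m_j\int_{(j+1/2)P}^{(j+1)P}\big[(e^-)^2-(e^+)^2\big]\,dt\ge\frac1M\qquad\text{for all } j\ge1. \tag{4}$$

Since (3) is affine in the parameter, the augmented error algorithm of [4] with unit gain can be written as

$$\dot{\hat\theta}=\omega\hat e,\qquad \omega=\tfrac12(e^--e^+),\qquad \hat e=\tfrac12(e^++e^-)-\omega\hat\theta. \tag{5}$$

Security is understood as indistinguishability in the sense of [17].

*Definition 3:* A *$W$-eavesdropper* knows the design, but not the key or the random part of $x(0)$. She chooses two messages and at most $W$ instants $t_l\in[0,W]$. One of the messages is transmitted. She receives the numbers $y(t_l)+\xi_l$, where the $\xi_l$ are independent and uniform on $[-1/W,1/W]$, and outputs a bit. Her *advantage* is the absolute difference between the probabilities of the output 1 under the two messages. A family of masters indexed by $n$ is *secure* if every probabilistic polynomial-time eavesdropper with polynomial $W$ has advantage $n^{-\omega(1)}$, that is, smaller than every fixed inverse power of $n$ for large $n$.

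The two messages may have any part in common, so known-plaintext attacks are included. The eavesdropper's noise may be much smaller than the receiver's. Algorithms read real numbers to polynomially many digits.

The following hypothesis is used only in Section V.

**Assumption 1 (LWE with binary secret):** For every $d$ there are an efficiently computable, polynomially bounded integer $q=q(n)\ge n^d$ and a distribution of integers $\chi$ with $|\chi|\le n^2$ that have the following property. For $K$ uniform in $\{0,1\}^n$, no probabilistic polynomial-time algorithm has non-negligible advantage in distinguishing polynomially many pairs

$$\big(a_j,\ \langle K,a_j\rangle+\chi_j \bmod q\big)$$

from uniform elements of $\mathbb Z_q^n\times\mathbb Z_q$. Here the $a_j$ are uniform in $\mathbb Z_q^n$, and all $a_j,\chi_j$ are independent.

This is a standard assumption, supported by reductions from worst-case lattice problems [12], [18], [19].

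The problem is to find the relative degrees for which there is a secure family of polynomial size with reliable receivers.

## III. Attacks without the Key

### A. Bounded relative degree

At a switching instant the $r$th derivative of $y$ jumps. This jump can be detected by numerical differentiation.

**Theorem 1.** *Let the master have relative degree $r$ and size $M$. Whether $m_j=m_{j-1}$ can be decided from $4r$ samples of $y$ near $t=jP$, each with an arbitrary error of at most $M^{-Cr}$. The test compares the modulus of a linear combination of the samples with a threshold, and depends only on $M$ and $r$. In particular, a $W$-eavesdropper with $W=M^{Cr}$ has advantage one.*

*Proof.* We first bound the derivatives of $y$ between switchings. Expand $y^{(l)}$ into monomials whose factors are $\theta$, entries of $b,c,x$, and derivatives of the nonlinearities. One differentiation replaces a single factor by at most $M(M+2)$ products of at most five factors. It raises the total order of the derivatives by at most one.

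Thus, for $1\le l\le2r\le 2M$, there are at most $M^{Cl}$ monomials, each bounded by $M^{5l+2}$. Hence $|y^{(2r)}|\le M^{C_1r}$ with an absolute constant $C_1$.

By Definition 1, $y^{(r)}=L_{f_0}^ry+\theta L_{f_1}L_{f_0}^{r-1}y$. Its jump at $jP$ is zero if $m_j=m_{j-1}$, and has modulus at least $2M^{-r}$ otherwise.

Let $\gamma_i$ be the $r$th derivative at zero of the Lagrange basis polynomial for the node $i$ among $0,\ldots,2r-1$. Then $\sum|\gamma_i|\le 2r\cdot r!\,(2r)!\le(2r)^{4r}$. Estimate the one-sided derivatives $y^{(r)}(jP\pm0)$ by

$$(\pm\Delta)^{-r}\sum_i\gamma_i\,y_r(jP\pm i\Delta).$$

This formula is exact for polynomials of degree below $2r$. By Taylor's theorem and $2r\le M^2$, its error is at most

$$M^{12r}\big(M^{C_1r}\Delta^r+\Delta^{-r}\sup|\xi|\big).$$

Take $\Delta=M^{-C_1-16}$, so that $2r\Delta\le P$, and let $|\xi|\le M^{-(C_1+32)r}$. The error is then at most $M^{-r}/4$. Comparing the modulus of the estimated jump with $M^{-r}$ gives the correct answer. ∎

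### B. Lur'e masters

Let $A$ and $k$ be constant, and put $F=A-kc^T$.

**Theorem 2.** *Let the master have size $M$ and any relative degree. Suppose that $|k|\le M$, that $\|e^{Ft}\|\le Me^{-t/M}$ for $t\ge0$, and that the receiver (3) with zero initial state is reliable. Then:*

*i) an algorithm that knows only $M$ and $P$ can guess each bit from the earlier bits and from samples of $y$ with spacing $M^{-C}$ and errors at most $1/(2M)$, making at most $M^C$ mistakes on a message of any length;*

*ii) some $W$-eavesdropper with $W=M^C$ and running time polynomial in $M$ has advantage at least $1/2$.*

*Proof.* Since $|\dot y|\le M^C$, holding the samples gives a signal $y_r$ with $|y_r-y|\le1/M$. So (4) holds for this signal.

Put $\varphi_\pm(\sigma)=\varphi_0(\sigma)+k\sigma\pm b\varphi(\sigma)$ on $\mathcal Y$, and extend these functions continuously by constants. Then

$$e^\pm(t)=y_r(t)-\int_0^tc^Te^{F\tau}\varphi_\pm\big(y_r(t-\tau)\big)\,d\tau .$$

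For $|y|\le M$ we have $\varphi_\pm(y)=\int_{-M-1}^{y}\tilde\varphi_\pm(\sigma)\,d\sigma$. Here $\tilde\varphi_\pm$ equals $\varphi_\pm(-M)$ on $[-M-1,-M)$ and $\varphi_\pm'$ on $[-M,M]$. In the Hilbert space $\mathbb R\oplus L^2([0,\infty)\times[-M-1,M])$ define

$$\Phi_t=\Big(y_r(t),\ e^{-\tau/2M}\,\mathbf 1\{\tau\le t,\ \sigma\le y_r(t-\tau)\}\Big),\qquad H^\pm=\Big(1,\ -e^{\tau/2M}c^Te^{F\tau}\tilde\varphi_\pm(\sigma)\Big).$$

These vectors have norms at most $M^C$, and $e^\pm(t)=\langle H^\pm,\Phi_t\rangle$. Put

$$G=H^-\otimes H^--H^+\otimes H^+,\qquad \Psi_j=\int_{(j+1/2)P}^{(j+1)P}\Phi_t\otimes\Phi_t\,dt .$$

Then (4) reads $m_j\langle G,\Psi_j\rangle\ge1/M$, and $\|G\|,\|\Psi_j\|\le R$ with $R=M^C$.

The products $\langle\Psi_i,\Psi_j\rangle$ do not involve the key. They are explicit integrals of piecewise exponential functions determined by the samples. They can be computed to any inverse-polynomial accuracy in polynomial time.

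We now use the perceptron argument [15]. Let $\hat G$ be the sum of $m_i\Psi_i$ over the earlier mistakes with $i\ge1$. Guess $m_j$ as the sign of $\langle\hat G,\Psi_j\rangle$, computed to accuracy 1. At a mistake, $m_j\langle\hat G,\Psi_j\rangle\le1$. After $E$ mistakes, therefore,

$$\langle G,\hat G\rangle\ge E/M,\qquad \|\hat G\|^2\le E(R^2+2).$$

Hence $E\le E_0:=\lceil M^2R^2(R^2+2)\rceil$, which proves (*i*).

For (*ii*), choose $j$ uniformly in $\{1,\ldots,4E_0\}$ and choose $m_0,\ldots,m_{j-1}$ uniformly. Submit the two continuations $m_j=\pm1$ and output the guess for $m_j$. Averaged over the two continuations, this is the guess at a random position of a uniformly random message. It is wrong with probability at most $1/4$. ∎

*Remark.* The proof uses only the decay of the forced response. It therefore also covers undamped modes that are not driven by $y_r$ and add a public pilot signal to the output, as in the next section. The pilot is simply subtracted from the first component of $\Phi_t$.

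## IV. Design of the Master System: Output-Dependent Case

The master will iterate the chaotic map $T(p)=2p^2-1$ and display the iterates in its output. The same iterates rotate a hidden vector through angles that depend on the key. The message bit sets the initial sign of this vector, and only the final position of the vector is transmitted. A public periodic *pilot* orders these operations by carrying $y$ through the zones in which the different nonlinearities act.

### A. Equations of the master

Fix smooth, efficiently computable even functions $\psi$ and $\beta$ whose derivatives of order $l$ are bounded by $C^{l+1}(l!)^2$. The usual functions built from $e^{-1/t}$ will do. We require that:

- $0\le\psi\le1$, with $\psi=1$ on $[-2,2]$ and $\psi=0$ outside $[-4,4]$;
- $\beta$ is a probability density supported in $[-\frac12,\frac12]$.

Let $S_0$ be the continuous function that vanishes on $[-\frac12,\frac12]$ and has slope one elsewhere, and put $S=\beta*S_0$. Then $S$ is odd and $1-S'$ is an even probability density supported in $[-1,1]$. On that interval $|S|\le\frac12$. With $\mu=\int S^2(1-S')\,dt$, define

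$$h(\sigma)=\pi\sigma\psi(\sigma),\qquad g(\sigma)=(2\sigma^2-1-2\mu)\psi(\sigma)-c_g\beta(\sigma-3),$$

where $c_g$ is chosen so that $\int g=0$. Also $\int h=0$.

For $f=g$ or $f=h$ we have $\int f(S+p)S'\,dt=0$, and hence $\int f(S+p)\,dt=\int f(S+p)(1-S')\,dt$. This gives the exact identities

$$\int g(S(t)+p)\,dt=T(p),\qquad \int h(S(t)+p)\,dt=\pi p,\qquad |p|\le\tfrac32. \tag{6}$$

Let $n$ be large and $5\le r\le n$. Put

$$\lambda=2^{-n},\qquad \delta=n^{1-r}+2^{-n},\qquad \eta=n^3\delta,\qquad \psi_\nu(y)=\psi(y-12\nu).$$

The key $K\in\{0,1\}^n$ enters only through the function $\kappa(y)=\sum_{i=1}^nK_i\,h(y-12i)$. The master has real states $p,v,u_1,\ldots,u_r$ and a complex state $\zeta$:

$$\begin{aligned}
\dot p&=-\lambda p-\psi_{-1}(y)(p-v)-\psi_{-2}(y)(p-\operatorname{Re}\zeta)-\psi_{-3}(y)(p-\operatorname{Im}\zeta),\\
\dot v&=-\lambda v-\psi_{n+1}(y)\,v+(1-\eta)\,g(y),\\
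\dot\zeta&=-\lambda\zeta+\mathrm i\,\kappa(y)\,\zeta-\psi_{n+2}(y)(\zeta-u_1),\\
\dot u_1&=-u_1+\theta,\qquad \dot u_l=-nu_l+u_{l-1}\quad(2\le l\le r),\\
y&=s+u_r+p .
\end{aligned}\tag{7}$$

The pilot $s$ is generated by further states, defined below. Initially $p=\cos\pi\alpha$ with $\alpha\in[0,1]$, and $v,\zeta,u_l$ are zero. Consequently $|u_1|\le1$, $|u_r|\le n^{1-r}$ and $|\zeta|\le1$ at all times. The functions $u_l(t)$ do not depend on $\alpha$.

### B. The pilot

Call $[12\nu-6,12\nu+6]$ *zone $\nu$*. A *move* enters a zone at an endpoint and travels at unit speed to its centre. It stops there for a prescribed time and then leaves at unit speed for the next zone.

A *step* starts at the point $-6$ and consists of moves through the zones

$$0,\,1,\ldots,n,\ n+1,\ n,\ldots,1,\,0,\,-1 .$$

A *frame* consists of $n^3$ steps, numbered from zero. In its first step, the entry $n+1$ is replaced by $n+1,\,n+2,\,n+1$. In its last step, the entry $-1$ is replaced by $-1,-2,-3,-2,-1$. The only stops are the following.

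- A stop of length $n+1$ is made at every visit to the zones $-3,-2,-1,n+1,n+2$.
- A unit stop is made in zone 0 on the way back in every step.
- In step $n\ell$, for $0\le\ell<n^2$, a unit stop is made on the way back in zone $1+\lfloor\ell/n\rfloor$.

Let $P=O(n^4)$ be the duration of a frame, so that one bit is sent per frame. Let $s_0$ be the $P$-periodic path just described, and put $s_1=\beta*s_0$.

Define $s$ as the Fourier sum of $s_1$ over the frequencies $2\pi l/P$ with $|l|\le Pn^3$. The derivative bounds on $\beta$ give $|\hat\beta(\sigma)|\le Ce^{-\sqrt{|\sigma|}/C}$, so $|s-s_1|\le2^{-n}$ for large $n$. We generate $s$ by

$$\dot x_s=\Omega x_s,\qquad s=c_s^Tx_s, \tag{8}$$

with a fixed public initial state. Here $\Omega$ is skew-symmetric with the simple eigenvalues $2\pi\mathrm il/P$, and $c_s$ picks one coordinate of each oscillator. In summary,

$$|y-s_1-p|\le\delta. \tag{9}$$

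### C. Properties of the master and the receiver

Write $X=(p,v,\zeta)$ and $|X|=\max(|p|,|v|,|\zeta|)$.

**Lemma 1.** *Let a move of frame $j$ start from a state with $|X|\le3/2$. The map from the initial to the final value of $X$, together with its Jacobian matrix, differs by at most $Cn\delta$ from the operation in the table.*

| Zone | Operation |
|---|---|
| $-3$ | $p\leftarrow\operatorname{Im}\zeta$ |
| $-2$ | $p\leftarrow\operatorname{Re}\zeta$ |
| $-1$ | $p\leftarrow v$ |
| $0$, unit stop | $v\leftarrow v+(1-\eta)T(p)$ |
| $i\in\{1,\ldots,n\}$, unit stop | $\zeta\leftarrow e^{\mathrm i\pi K_ip}\zeta$ |
| $0,\ldots,n$, no stop | identity |
| $n+1$ | $v\leftarrow0$ |
| $n+2$ | $\zeta\leftarrow m_j$ |

*Proof.* During a move, $p$ either decays or relaxes towards a number of modulus at most $3/2$. So $|p|\le3/2$ and $|y-s_1|<2$. Hence only the nonlinearity of the current zone is active, and it vanishes at both ends of the move. Zone $n+2$ is entered more than $n$ time units after the start of the frame, so $|u_1-m_j|\le\delta$ there.

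Consider the *unperturbed* system, in which $\lambda=0$, $y=s_1+p$ and $u_1=m_j$. A long stop contains a *rest* of length $n$ on which $s_1$ equals the centre of the zone. On a rest the active function $\psi_\nu$ equals one. Both systems are then affine with bounded flows, and these flows differ by $O(n\delta)$.

The remaining parts of a move have bounded duration. There the two vector fields have bounded $C^2$ norms and differ by $O(\delta)$ in $C^1$, so the same is true of their flows. It therefore suffices to treat the unperturbed system.

In the zones $0,\ldots,n$ the variable $p$ is constant. The table is then exact, by (6) and $\int g=\int h=0$.

In the other zones one variable relaxes towards a constant target and the others do not change. The difference from the target is multiplied by $e^{-n}\exp(-\int\psi_\nu(y)\,dt)$, where the integral is taken outside the rest. The second factor has bounded $C^1$ norm as a function of the initial state. The final difference is therefore $O(e^{-n})$ in $C^1$. ∎

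Let $X_l=(p_l,v_l,\zeta_l)$ be the state at the start of step $l$, now counting steps from $t=0$. A step has $O(n)$ moves, and all but a bounded number of their operations are identities. So, if $|X_l|\le1$, Lemma 1 and the chain rule give

$$X_{l+1}=\big((1-\eta)T(p_l),\ (1-\eta)T(p_l),\ e^{\mathrm i\pi K_ip_l}\zeta_l\big)+O(n^2\delta), \tag{10}$$

with the same error bound for the Jacobian matrix. The exponential factor is present only if the step has a stop in a zone $i\in\{1,\ldots,n\}$. In the first step of frame $j$, $\zeta_l$ is replaced by $m_j$ on the right.

Since $\eta=n^3\delta$ exceeds the error term, $|X_l|\le1$ for all $l$ by induction. In particular, $|p(t)|\le3/2$ and $|X(t)|\le C$ for all $t$.

**Theorem 3.** *Let $n$ be sufficiently large and $5\le r\le n$. For every key and every $\alpha\in[0,1]$, the master (7), (8) has the following properties:*

*i) it has the form (1), relative degree $r$ and size $M=n^8$;*

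*ii) the receiver (3) with $k=0$, started with $\hat x_s(0)=x_s(0)$ and all other states zero, is reliable;*

*iii) for every measurable noise with $|\xi|\le1/M$, the algorithm (5) with $\hat\theta(0)=0$ gives $|\hat\theta((j+1)P)-m_j|\le1/2$ for all $j\ge1$.*

*Proof.* For a given $y$ the equations are affine in the state. So they have the form (1), with $\varphi=1$ and $L_{f_1}=\partial/\partial u_1$. The dimension is $O(n^7)$, the coefficients are $O(n^3)$ and the states are $O(n)$. The derivatives of the nonlinearities of order $l\le2n$ are bounded by $(Cn^2)^{l+1}$.

The open sets $\{y<0\}$ and $\{y>-12\}$ cover the state space. On the first, $u_1$ does not enter the equation for $\zeta$. On the second, $\zeta$ enters neither $y$ nor any other equation. On each set, induction gives for $l\le r-1$

$$L_{f_0}^{\,l}y=u_{r-l}+(\text{a function independent of }u_1,\ldots,u_{r-l}).$$

Hence $L_{f_1}L_{f_0}^{\,l}y=0$ for $l<r-1$, and $L_{f_1}L_{f_0}^{\,r-1}y=1$. This proves (*i*).

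For (*ii*), note that $|y_r-s_1|<2$. Thus in the receiver, too, only the current zone is active, and $\psi_\nu(y_r)=1$ on the rests. Fix $j\ge1$, and let $\tilde p,\tilde v,\tilde\zeta$ be the differences between the master and the copy with the sign $m_j$. They obey the linear equations in (7), with coefficients evaluated at $y_r$ and additional forcing terms $O(1/M)$. Put $\Delta=P/M+\delta=O(n^{-4})$.

- The error $\tilde v$ starts at zero and is damped by $e^{-n}$ in every step. So $\tilde v=O(\Delta)$ at all times. The variables $\hat\zeta^\pm$ and $\hat p^\pm$ are bounded.
- In frame $j$ we have $u_1-\hat u_1=O(\delta)$ in zone $n+2$. So $\tilde\zeta=O(\Delta)$ from the end of the rest in that zone to the end of the frame.
- The last rest of frame $j-1$ makes $\tilde p=O(\Delta)$. In frame $j$, $\tilde p$ is drawn only towards quantities that are $O(\Delta)$ at that time.

Therefore $e^{m_j}=O(\Delta)$ on frame $j$, and

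$$\int_{jP}^{(j+1)P}(e^{m_j})^2dt=O(n^{-4}). \tag{11}$$

By linearity, $\hat\zeta^-=-\hat\zeta^+$. After zone $n+2$ this variable is only rotated and damped at the rate $\lambda$, so $|\hat\zeta^+|=1-o(1)$. On the second halves of the rests in the zones $-2$ and $-3$, the regressor $\omega$ equals $\operatorname{Re}\hat\zeta^++o(1)$ and $\operatorname{Im}\hat\zeta^++o(1)$ respectively. No rotation takes place between these rests, and they lie in the second half of the frame. Hence

$$\int_{(j+1/2)P}^{(j+1)P}\omega^2dt\ge n/3. \tag{12}$$

Since $e^{-m_j}=e^{m_j}+2m_j\omega$, the left side of (4) is at least $2\int\omega^2-2\int(e^{m_j})^2\ge1$. This proves (*ii*).

On frame $j$, the error $\tilde\theta=m_j-\hat\theta$ satisfies $\dot{\tilde\theta}=-\omega^2\tilde\theta-\omega e^{m_j}$. Therefore

$$\frac{d}{dt}\tilde\theta^2\le-\omega^2\tilde\theta^2+(e^{m_j})^2.$$

On frame 0 the signals $e^\pm$ are bounded, so $\hat\theta(P)^2\le CP$. By (11) and (12), on each later frame the final value of $\tilde\theta^2$ is at most $e^{-n/3}$ times its initial value, plus $O(n^{-4})$. Part (*iii*) follows by induction. ∎

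*Remark.* The master also meets the structural assumption of [4] that $A(y)-kc^T$ has a common Lyapunov function for some $k$. Take $k=c_s$ on the states (8) and zero elsewhere. In the order $u,v,\zeta,p,x_s$ the matrix is block triangular with bounded entries. Each diagonal block is either constant and Hurwitz, or has symmetric part at most $-\lambda I$. A weighted sum of quadratic forms is then a Lyapunov function. Its decay rate is exponentially small, and Theorem 3 does not rely on it.

## V. Security of the Designed System

We first show that the single random number $\alpha$ supplies almost independent fair bits, although the key and the message perturb the chaotic map.

Let $\tau$ be the tent map $\tau(\alpha)=\min(2\alpha,2-2\alpha)$, so that $T(\cos\pi\alpha)=\cos\pi\tau(\alpha)$. The signs $w_0,\ldots,w_{n-1}$ of the first $n$ points of the $T$-orbit of $\cos\pi\alpha$ confine $\alpha$ to a dyadic interval of length $2^{-n}$. Let $Q(w_0,\ldots,w_{n-1})\in[-1,1]$ be the value of $\cos\pi\alpha$ at the midpoint of this interval, computed to $n$ binary digits.

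**Lemma 2.** *Let $\varepsilon$ be smaller than an absolute constant, and let $L\varepsilon\le1/2$. Let $p_0,\ldots,p_L:[0,1]\to[-1,1]$ be $C^1$ functions with $p_0(\alpha)=\cos\pi\alpha$. Suppose that $\rho_l=p_{l+1}-T(p_l)$ satisfies, pointwise,*

$$|\rho_l|\le\varepsilon^4,\qquad |\rho_l'|\le\varepsilon^4\max_{i\le l}|p_i'| .$$

*Let $\alpha$ be uniform on $[0,1]$, and let $w_l=\pm1$ be the sign of $p_l(\alpha)$. Then:*

*i) the law of $(w_0,\ldots,w_{L-1})$ is within $10L\varepsilon$ of the uniform law in total variation;*

*ii) with probability at least $1-8L\varepsilon$, we have $|p_l-Q(w_l,\ldots,w_{l+n-1})|\le C(2^{-n}+\varepsilon)$ for all $l\le L-n$.*

*Proof.* Put $\alpha_l=\pi^{-1}\arccos p_l$ and $\mathcal G=[\varepsilon,\frac12-\varepsilon]\cup[\frac12+\varepsilon,1-\varepsilon]$. Let $E_l$ be the set of $\alpha$ for which $\alpha_0,\ldots,\alpha_{l-1}\in\mathcal G$. We claim that on $E_{l+1}$

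$$\alpha_{l+1}=\tau(\alpha_l)+O(\varepsilon^3),\qquad |\alpha_{l+1}'|\ge2(1-\varepsilon)|\alpha_l'|. \tag{13}$$

Indeed, $\cos\pi\alpha_{l+1}=\cos\pi\tau(\alpha_l)+\rho_l$ and $\sin\pi\tau(\alpha_l)\ge4\varepsilon$. This gives the first relation, and also

$$\sin\pi\alpha_{l+1}=(1+O(\varepsilon^2))\sin\pi\tau(\alpha_l).$$

By induction, $|p_i'|\le\pi|\alpha_i'|\le\pi|\alpha_l'|$ for $i\le l$. Differentiating the equation for the cosines now gives $\alpha_{l+1}'=\pm2\alpha_l'(1+O(\varepsilon^2))$. This proves (13).

For a word $w$ of length $l$, let $E_l(w)$ be the part of $E_l$ on which the first $l$ signs form $w$. By induction, $E_l(w)$ is a possibly empty interval, on which $\alpha_l$ is monotone and $|\alpha_l'|\ge2^l(1-\varepsilon)^l$. So, for every Borel set $B\subset[0,1]$,

$$\Pr\{\alpha\in E_l(w),\ \alpha_l\in B\}\le2^{-l}(1+2L\varepsilon)\,|B|. \tag{14}$$

Take $B=[0,1]\setminus\mathcal G$ and sum over $w$. This gives $\Pr(E_l\setminus E_{l+1})\le8\varepsilon$, and so $\Pr(E_L)\ge1-8L\varepsilon$. Combining this with (14) for $l=L$ and $B=[0,1]$ proves (*i*).

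The inverse branches of $\tau$ contract by $1/2$. So on $E_L$, by (13), the point $\alpha_l$ lies within $C\varepsilon^3$ of the dyadic interval determined by $w_l,\ldots,w_{l+n-1}$. This proves (*ii*). ∎

**Theorem 4.** *Let Assumption 1 hold. Consider the masters (7), (8) with $5\le r(n)\le n$, where $K$ and $\alpha$ are independent and uniform. There is an absolute constant $C_0$ such that:*

*i) if $d\ge1$ is an integer and $r(n)\ge C_0d$ for large $n$, then every probabilistic polynomial-time $W$-eavesdropper with $W\le n^d$ has advantage at most $n^{-d}$ for large $n$;*

*ii) if $r(n)\to\infty$, then the family is secure.*

*Proof.* Part (*ii*) follows from (*i*). To prove (*i*), we simulate the eavesdropper's samples from LWE pairs.

The first $J=n^d$ frames cover $[0,W]$. Put $L=(J+1)n^3$, and let $q$ be a modulus from Assumption 1, to be fixed at the end. Call a quantity *small* if it is at most

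$$n^{Cd}\big(\delta^{1/4}+q^{-1}+q\,2^{-n}\big). \tag{15}$$

In Steps 1–3, the key and the transmitted message are fixed.

*Step 1: the chaotic sequence.* Let primes denote derivatives in $\alpha$. By (10),

$$|X_{l+1}'|\le(1+Cn^2\delta)|X_l'|+C|p_l'|.$$

If $C_0$ is large, then $L\eta\le1$. Hence $|X_l'|\le CL\max_{i\le l}|p_i'|$ for $l\le L$. Using (10) again, we see that the hypotheses of Lemma 2 hold with $\varepsilon=(CL\eta)^{1/4}$. Here $L\varepsilon$ is small, and it tends to zero if $C_0$ is large.

Thus the sign sequence $w=(w_0,\ldots,w_{L-1})$ is at small distance from uniform. Put $Q_l=Q(w_l,\ldots,w_{l+n-1})$. Outside an event of small probability, $|p_l-Q_l|$ is small in all steps of the first $J$ frames. We exclude that event in Steps 2 and 3.

*Step 2: the hidden phase.* Let $\mathcal L_{j,i}$ be the set of the $n$ steps of frame $j$ that have a stop in zone $i$. Define $a_j\in\mathbb Z_q^n$ by

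$$a_{j,i}=\Big\lfloor\frac q2\sum_{l\in\mathcal L_{j,i}}Q_l\Big\rfloor\bmod q. \tag{16}$$

Rotations do not amplify errors. So by (10), at the start of the last step of frame $j$, the variable $\zeta$ is at small distance from

$$m_j\exp\Big(\mathrm i\pi\sum_iK_i\sum_{l\in\mathcal L_{j,i}}p_l\Big),$$

and hence from $m_j\exp(2\pi\mathrm i\langle K,a_j\rangle/q)$.

Draw independent errors $\chi_j$ as in Assumption 1, and put

$$B_j=\langle K,a_j\rangle+\chi_j\bmod q,\qquad z_j=\exp\Big(\frac{2\pi\mathrm i}{q}\big(B_j+\lfloor q/2\rfloor\mathbf 1\{m_j=-1\}\big)\Big). \tag{17}$$

Since $|\chi_j|\le n^2$, the distance $|\zeta-z_j|$ is small. By Lemma 1, it is also small during the last five moves of the frame.

*Step 3: simulation of the output.* On step $l$ of frame $j$, let $Y$ start from $Q_l$ and solve

$$\begin{aligned}\dot Y={}&-\psi_{-1}(s_1+Y)\big(Y-T(Q_l)\big)-\psi_{-2}(s_1+Y)(Y-\operatorname{Re}z_j)\\&-\psi_{-3}(s_1+Y)(Y-\operatorname{Im}z_j).\end{aligned}$$

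By (9) and Steps 1 and 2, $p$ solves the same equation up to small errors in the initial value and in the right-hand side. The right-hand side vanishes except in at most five moves. In each of these, the equation is a linear contraction on the rest, and the remaining time is bounded. Gronwall's inequality shows that $|p-Y|$ is small. So $|y-s_1-Y|$ is small on $[0,W]$.

Given $w$ and the $z_j$, the number $s_1(t)+Y(t)$ can be computed to accuracy $1/q$ in polynomial time, without the key. One uses Euler's method on the bounded intervals and the explicit solution on the rests. Adding independent uniform noise to these values gives the *simulated samples*.

A shift by $\Delta$ changes the law of one noisy sample by at most $W\Delta/2$ in total variation, and there are at most $W$ samples. Hence the laws of the true and the simulated samples are at small distance. By Step 1, this remains true when $w$ is replaced by an exactly uniform word.

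*Step 4: the vectors $a_j$ are almost uniform.* Let $w$ be uniform. The numbers $Q_l$ in (16) depend on disjoint blocks of $w$, so they are independent. Each can be coupled to $\cos\pi U$, with $U$ uniform on $[0,1]$, to within $C2^{-n}$.

The density of $\frac12\cos\pi U$ is at least $2/\pi$ on $(-\frac12,\frac12)$. Modulo 1, its law therefore has a uniform component of weight $2/\pi$. It follows that a sum of $n$ independent copies is within $(1-2/\pi)^n\le2^{-n}$ of the uniform law on $\mathbb R/\mathbb Z$.

The coupling error changes the integer part in (16) with probability at most $Cnq2^{-n}$. So the $a_{j,i}$ are independent, and each is within $Cnq2^{-n}$ of uniform. In particular, each of its values has probability at least $1/(2q)$.

We may thus reverse the order of sampling, at a small cost in total variation. First draw the $a_{j,i}$ uniformly. For each pair $(j,i)$, draw the $n$ corresponding blocks of $w$ repeatedly until (16) holds. Then draw the remaining signs uniformly. If $2nq$ trials are allowed for each pair, the probability of failure for that pair is at most $e^{-n}$.

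*Step 5: the reduction.* The simulated samples are now produced in polynomial time from the message and the pairs $(a_j,B_j)$, $0\le j<J$. For uniform $K$, these are exactly the pairs of Assumption 1. Replacing the $B_j$ by independent uniform residues therefore changes the eavesdropper's output probability negligibly.

After this replacement, the $z_j$ in (17) are independent uniform $q$th roots of unity, independent of $w$, whatever the message is. The advantage is then zero.

The original advantage is thus at most (15) plus a negligible term. With $C$ as in (15), choose $q\ge n^{(C+2)d}$ and $C_0\ge4C+9$. The advantage is then at most $n^{-d}$ for large $n$. ∎

**Corollary.** *Let Assumption 1 hold, and let $1\le r(n)\le n$. A secure family of masters (1) of polynomial size and relative degree $r(n)$, with reliable receivers for all large $n$, exists if and only if $r(n)\to\infty$.*

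*Proof.* Sufficiency follows from Theorems 3 and 4. If $r(n)$ does not tend to infinity, it takes some value $r$ infinitely often. For those $n$, the eavesdropper of Theorem 1 has polynomial $W$ and advantage one. ∎

For a fixed $r\ge C_0$, Theorems 1 and 4 place the value of $W$ that a polynomial-time eavesdropper needs against (7), (8) between $n^{\lfloor r/C_0\rfloor}$ and $n^{Cr}$.

## VI. Example: The Lorenz System

The master used in [4] is

$$\dot x_1=\sigma(x_2-x_1),\qquad \dot x_2=-x_2-yx_3+(\varrho_0+\varrho_1\theta)y,\qquad \dot x_3=-\beta_0x_3+yx_2,\qquad y=x_1 .$$

It already contains the mechanism used in (7), since the pair $(x_2,x_3)$ is rotated at a rate set by $y$. However, $L_{f_1}y=0$ and $L_{f_1}L_{f_0}y=\sigma\varrho_1y$. At a switching, $\ddot y$ jumps by $\pm2\sigma\varrho_1y$.

The proof of Theorem 1 is local. With $r=2$ it therefore decides every symbol boundary at which $|\sigma\varrho_1y|\ge M^{-2}$. It needs eight samples of accuracy $M^{-C}$ and no knowledge of the parameters beyond the bound $M$.

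In (7), the message reaches the output by two routes. The route through $\zeta$ is never open at both ends at once, so it produces no jump in any derivative of $y$. The route through $u_1,\ldots,u_r$ produces the jump that every system of relative degree $r$ must have, but its amplitude is only $n^{1-r}$.

## VII. Conclusions

The link between relative degree and security suggested in [4] has been established for square-wave modulation of masters of polynomial size. Uniform relative degree $r$ limits the security level to $n^{O(r)}$. Under the LWE assumption, the level $n^{\Omega(r)}$ is attained for each fixed large $r$ by a smooth deterministic master that the augmented error algorithm decodes without error. Any relative degree $r(n)\le n$ that tends to infinity then allows security against all polynomial-time eavesdroppers. Lur'e masters with exponentially stable reliable receivers are insecure at every relative degree.

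The construction proves existence and is not a practical circuit. Its polynomial bounds are large, its coefficients and pilot are assumed exact, and the receiver knows the symbol timing. Messages chosen during the transmission and active attacks on the receiver are not covered.
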